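\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tT}{\widetilde T}
\newcommand{\tG}{\widetilde G}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Contraction properties of multi-carousel systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One picker serves $N$ carousels in cyclic order. For two carousels, the sojourn time distribution is known to be the fixed point of a contraction that converges in a handful of iterations. We determine how many iterations are needed when $N$ is large. For multi-item orders under the usual strategies, $2N$ suffice. For single-item orders with uniformly located items, a constant pick time, and a load $\rho<1$ such that $(1-\rho)N$ is large, the joint law of the last $N-1$ sojourn times converges in total variation after a number of iterations of exact order $(1-\rho)^{3/4}N^{7/4}$. Beyond this scale, the time needed to pick $k$ orders has variance of exact order $k(1-\rho)^{3/4}N^{-9/4}$. The exponents are those of Kardar--Parisi--Zhang growth on a ring. We prove both results for a class of preparation time distributions that contains the uniform one.
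\end{abstract}

\section{Introduction}

In a carousel, goods are stored on a rotating loop of shelves that brings them to a picker. The picker has nothing to do while the loop turns towards an order, so it is common to give one picker several machines and to let him visit them in turn. The machines then interact: a long delay at one of them gives all the others time to get ready.

For two carousels this interaction is well understood. Park, Park and Foley \cite{PPF} and Vlasiou, Adan and Wessels \cite{VAW} found the steady state for single-item orders under several pick time distributions. Bossier, Vlasiou and Adan \cite{BVA} treated orders of any size. For several picking strategies, they showed that the sojourn time distribution is the fixed point of a contraction, and they observed that about five iterations give a good approximation. As the iterates are the transient distributions, this is also a statement about the system: a pair of carousels forgets its past almost at once.

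Much less is known for more machines. The extension is posed as a problem in the survey \cite{LV}, and in \cite{BVA} it is considered intractable, with pairs proposed as a guide to larger systems. Dorsman, Perel and Vlasiou \cite{DPV} give a condition for the existence of a steady state, study its tail, and describe the Markov chain that arises for exponential preparation times. We know of no result on how the speed of convergence depends on the number $N$ of carousels. This speed decides whether the method of \cite{BVA} scales, and how long a system has to run before the steady state describes it.

In this paper we determine this speed. For multi-item orders the answer is simple. The picker is the bottleneck, and for large $N$ two rounds erase the initial state (Proposition~\ref{prop:multi}). The difficult case is the one in which the machines are the bottleneck. We study it in the model of \cite{PPF}, with single-item orders and a constant pick time $a\ge0$. Take the longest possible rotation as the unit of time, let $\rho=(N-1)a<1$, and assume that $(1-\rho)N$ is large. We prove that the number of iterations needed for a given accuracy is, up to constant factors,
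\[
(1-\rho)^{3/4}N^{7/4}
\]
(Theorems~\ref{th:contr} and~\ref{th:lower}). Accuracy is measured in total variation for the whole state, that is, for the last $N-1$ sojourn times. We also prove that, beyond this scale, the time needed to pick $k$ orders has variance of order $k(1-\rho)^{3/4}N^{-9/4}$ (Theorem~\ref{th:var}). Thus, at a fixed load, a large system remembers its start for about $N^{3/4}$ full rounds of the picker. Nothing in the behaviour of a pair points to this.

The picture behind these exponents is as follows. The carousels bunch into platoons that are picked without interruption, and there are about $L=\sqrt{(1-\rho)N}$ platoons in a round. The completion times evolve like an interface on a ring of $L$ sites. In the Kardar--Parisi--Zhang (KPZ) class, such an interface is expected to relax in time $L^{3/2}$, and its height to have variance $L^{-1/2}$ per unit time. For the totally asymmetric exclusion process on a ring, the variance was computed by Derrida, Evans and Mukamel \cite{DEM}, and the order of the mixing time was proved by Schmid and Sly \cite{SS}; see \cite{BL,ACS} for scaling limits. The work closest to ours is \cite{SS}. It also derives mixing from the coalescence of optimal paths, but it relies on moderate deviation estimates for exactly solvable last-passage percolation. We know of no exact solution of the carousel model for $N\ge3$, and we use no such estimates.

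Instead, we compare the carousels with an auxiliary model that has a product form. This model is the closed-loop version of the stores in tandem studied in \cite{OC,DMO,Mar}. Three further ideas are borrowed. We control optimal paths by stationary solutions with nearby parameters, as in \cite{BCS}. We study the variance by means of an independent stationary terminal condition, as in \cite{DGK}. We bound the probability of disjoint good paths by the van den Berg--Kesten inequality, as in \cite{BHS}. The new steps are a supermartingale that compares the two models from every initial state, a lower bound for an upper tail obtained by time reversal, and the deduction of coalescence from that lower bound.

Section~\ref{s:prel} describes the model and its representation by paths. Section~\ref{s:exp} treats the auxiliary model, and Section~\ref{s:main} proves the three theorems. The longer proofs are collected in the appendix.

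\section{Preliminaries}\label{s:prel}

One picker visits $N\ge2$ carousels cyclically and picks one order at each visit. Orders are always available, and walking times are neglected. Order $k$ has a preparation time $B_k$, during which its carousel rotates unattended to the first item, and a pick time $A_k$, during which the picker is needed. The pairs $(A_k,B_k)$ are independent copies of a non-negative pair $(A,B)$ with $B\le1$. The sojourn time $S_k$ is the time between the completions of orders $k-1$ and $k$. The preparation of order $k$ starts when order $k-N$ is completed, so
\begin{equation}\label{eq:S}
S_k=(B_k-S_{k-1}-\dots-S_{k-N+1})^++A_k,\qquad k\ge1.
\end{equation}

The \emph{state} $(S_{k-N+2},\dots,S_k)$ is a Markov chain. Let $\Omega$ be the operator that maps the law of one state to the law of the next. For $N=2$ it is the integral operator of \cite{BVA}. The \emph{contraction constant} $\delta(k)$ is the smallest number such that
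\[
d(\Omega^kF_1,\Omega^kF_2)\le\delta(k)\,d(F_1,F_2)
\]
for all laws $F_1,F_2$, where $d(F_1,F_2)=\sup_{\mathcal A}|F_1(\mathcal A)-F_2(\mathcal A)|$ is the total variation distance. It is non-increasing and submultiplicative. It is also at most the probability that the state after $k$ steps of \eqref{eq:S} still depends on the initial state.

\begin{proposition}\label{prop:multi}
We have $\delta(2N-2)\le e(N-1)\big(\E e^{-A}\big)^{N-1}$.
\end{proposition}
\begin{proof}
If $A_{k-1}+\dots+A_{k-N+1}\ge1$ for $N\le k\le2N-2$, then $S_k=A_k$ for these $k$, whatever the initial state. By Markov's inequality, each of these $N-1$ conditions fails with probability at most $e(\E e^{-A})^{N-1}$.
\end{proof}

For orders of at least two items under the strategies of \cite[Sections 3 and 4]{BVA}, the time $A$ includes the travel between the items. It is positive and its law does not depend on $N$, so the bound is exponentially small in $N$.

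In the rest of the paper the pick time is a constant $a\ge0$, states lie in $[a,\infty)^{N-1}$, and $\rho=(N-1)a<1$. (For $\rho\ge1$ the picker never waits.) We assume that, for some $\theta>0$ and $\kappa\ge0$,
\begin{equation}\label{eq:ass}
1-e^{-\theta x}\le\p[B>1-x]\le\theta x+\kappa\theta^2x^2,\qquad x\ge0.
\end{equation}
For a single uniformly located item, $B$ is uniform on $[0,1]$, and \eqref{eq:ass} holds with $\theta=1$ and $\kappa=0$. Here the unit of time is a full rotation for unidirectional carousels and half a rotation for bidirectional ones. More generally, \eqref{eq:ass} holds if the distribution function of $B$ is log-concave and $\p[B>1-x]=\theta x+O(x^2)$. Put
\[
L=\sqrt{\theta(1-\rho)N},\qquad \tau=NL^{3/2}=\theta^{3/4}(1-\rho)^{3/4}N^{7/4},\qquad p=\frac LN\le\frac\theta L .
\]
The letters $c,C$ denote positive constants that depend only on $\theta$ and $\kappa$ and may change from line to line. A subscript $s$ indicates further dependence on a parameter $s$. We always assume that $L$ is sufficiently large in terms of $\theta$, $\kappa$ and $s$.

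Let $W_k=(S_k-a)L/(1-\rho)$ be the rescaled waiting time, and let $\varepsilon_k=(1-B_k)L/(1-\rho)$. We identify the state with $X_k=(W_{k-N+2},\dots,W_k)$. Define $T_k$ for $k\ge1-N$, up to an additive constant, by $T_k-T_{k-1}=W_k$. Then $T$ is non-decreasing, and \eqref{eq:S} becomes
\begin{equation}\label{eq:T}
T_k=\max\{T_{k-1},\,T_{k-N}+\omega_k\},\qquad k\ge1,
\end{equation}
with $\omega_k=L-\varepsilon_k$. By \eqref{eq:ass},
\begin{equation}\label{eq:eps}
1-e^{-px}\le\p[\varepsilon_k<x]\le px+\kappa p^2x^2,\qquad x\ge0 .
\end{equation}
Hence we may take independent, identically distributed pairs $(\varepsilon_k,\xi_k)$ such that $\xi_k$ is exponential with rate $p$ and $\varepsilon_k\le\xi_k$. We study \eqref{eq:T} with the \emph{carousel weights} $\omega_k=b-\varepsilon_k$ and with the \emph{exponential weights} $\omega_k=b-\xi_k$, where $b>0$ is a parameter.

Draw a \emph{short edge} of weight $0$ from $k-1$ to $k$, and a \emph{long edge} of weight $\omega_k$ from $k-N$ to $k$. Let $I_k=\{k-N+1,\dots,k\}$. For $m\ge N$, $i\in I_0$ and $j\in I_m$, the \emph{passage time} $G(i,j)$ is the largest weight of a path from $i$ to $j$. By induction,
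\begin{equation}\label{eq:TG}
T_j=\max_{i\in I_0}\{T_i+G(i,j)\}.
\end{equation}
The matrix $G$ depends only on $\omega_1,\dots,\omega_m$, which we call a \emph{block} of length $m$. A path cannot jump over a set $I_k$, so the matrix of several consecutive blocks is the max-plus product of their independent matrices. The \emph{reflection} $j\mapsto m+1-N-j$ exchanges $I_0$ and $I_m$, reverses all paths, and preserves the law of the block.

We write $G_b$ for the passage times with carousel weights and $G_b^\circ$ for those with exponential weights, so that $G_b\ge G_b^\circ$. The subscript is omitted when $b=L$.

\section{Exponential weights}\label{s:exp}

We begin with the exponential weights, for which the steady state is explicit.

\subsection{Steady state}

Let $\nu$ be the measure on $[0,\infty)$ with a unit atom at $0$ and density $p$ on $(0,\infty)$. Let $\pi_b$ be the restriction of $\nu^{\otimes(N-1)}$ to $\{x_1+\dots+x_{N-1}\le b\}$, normalised to a probability measure. Let $\gamma(b)$ be the mean of one coordinate. The \emph{stationary solution} is the solution of \eqref{eq:T} with weights $b-\xi_k$ and an independent initial state of law $\pi_b$.

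For both kinds of weights, a tilde denotes centring by $\gamma(b)$:
\[
\tT_j=T_j-\gamma(b)j,\qquad \tG_b(i,j)=G_b(i,j)-\gamma(b)(j-i).
\]
The weight of a path is centred in the same way. We put $M_b=\max_{i,j}\tG_b(i,j)$, and define $M_b^\circ$ likewise. The \emph{spread}
\[
R_k=\max_{I_k}\tT-\min_{I_k}\tT
\]
is a function of $X_k$. It measures how unevenly the picks of one round are spaced. Let $\overline\Phi$ be the standard normal tail function.

\begin{lemma}\label{lem:stat}
Let $L/2\le b\le b'\le2L$, and consider the stationary solution with parameter $b$.
\begin{enumerate}
\item[(i)] The sequence $(W_k)$ is stationary, and its law is invariant under time reversal.
\item[(ii)] $N\gamma(b)=b-\sqrt{b/L}+O(1/L)$, and $0\le\gamma(b')-\gamma(b)\le(b'-b)/N$.
\item[(iii)] $\E R_0^4\le CL^2$.
\item[(iv)] For $b=L$ and fixed $x\ge0$, $\p[R_0\ge x\sqrt L]\ge\overline\Phi(2x)-o(1)$ as $L\to\infty$.
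\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stat}.
\end{proof}

The spread is thus of order $\sqrt L$. The next lemma shows that, over $\tau$ orders, the whole profile moves by no more than this.

\begin{lemma}\label{lem:fluct}
Let $L/2\le b\le2L$ and $N\le m\le\tau$. For the stationary solution, the variable $D=\max_{i\in I_0,\,j\in I_m}|\tT_j-\tT_i|$ satisfies $\E D^2\le CL$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fluct}.
\end{proof}

\subsection{Passage times}

It follows from \eqref{eq:TG} that
\begin{equation}\label{eq:line}
\Big|\max_{i\in I_0}\tG_b^\circ(i,j)\Big|\le D\qquad\text{for every }j\in I_m.
\end{equation}
By reflection, under the conditions of Lemma~\ref{lem:fluct},
\begin{equation}\label{eq:line2}
\E\Big|\max_{j\in I_m}\tG_b^\circ(i,j)\Big|\le C\sqrt L\qquad\text{for every }i\in I_0.
\end{equation}
For blocks with length of order $\tau$, all entries of the matrix can be bounded.

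\begin{lemma}\label{lem:flat}
Let $0<s<1$ and $s\tau\le m\le\tau$. Then $\E\max_{i,j}\tG^\circ(i,j)^2\le C_sL$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:flat}.
\end{proof}

We also need to know that a block can contain an unusually heavy path. The idea is that a typical block fills a deep valley in the initial profile. In reversed time, this is a block that builds a high peak.

\begin{lemma}\label{lem:tail}
Let $0<s<1$ and $s\tau\le m\le\tau$. For fixed $x\ge0$, as $L\to\infty$,
\[
\p[M^\circ\ge x\sqrt L]\ge\tfrac12\overline\Phi(2x+C_s)-o(1).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:flat}, there is a constant $\Lambda=\Lambda_s$ such that $\min\tG^\circ\ge-\Lambda\sqrt L$ with probability at least $1/2$. For the stationary solution with $b=L$, this event is independent of $\{R_0\ge(x+\Lambda)\sqrt L\}$. If both occur, then \eqref{eq:TG} gives
\[
\min_{I_m}\tT\ge\max_{I_0}\tT-\Lambda\sqrt L\ge\min_{I_0}\tT+x\sqrt L.
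\]
By Lemma~\ref{lem:stat}(i), the increments of $(-T_{m+1-N-j})_j$ have the same law as those of $(T_j)_j$. Therefore $\min_{I_m}\tT-\min_{I_0}\tT$ has the same law as $\max_{I_m}\tT-\max_{I_0}\tT$. The latter is at most $M^\circ$, by \eqref{eq:TG}. Now apply Lemma~\ref{lem:stat}(iv).
\end{proof}

\section{Carousel weights}\label{s:main}

We return to the carousels. Their passage times are at least the exponential ones. The following lemma shows that, over $\tau$ orders, they gain no more than the size of the fluctuations.

\begin{lemma}\label{lem:comp}
Let $L/2\le b\le3L/2$ and $N\le m\le\tau$. Then $\E(M_b^+)^2\le CL$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:comp}.
\end{proof}

Since $\tG^\circ(i,j)\le\tG(i,j)\le M$, Lemmas~\ref{lem:flat} and~\ref{lem:comp} give
\begin{equation}\label{eq:flat}
\E\max_{i,j}\tG(i,j)^2\le C_sL,\qquad s\tau\le m\le\tau.
\end{equation}

\subsection{Contraction mapping}

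\begin{theorem}\label{th:contr}
Assume a constant pick time, $\rho<1$, and \eqref{eq:ass}. For every $s>0$ there are $c_s>0$ and $L_s$, depending only on $s,\theta,\kappa$, such that for $L\ge L_s$,
\[
\delta(k)\le1-c_s\qquad\text{for all }k\ge s\tau.
\]
In particular, for large $L$ the operator $\Omega$ has a unique fixed point $F_\infty$, and $d(\Omega^kF,F_\infty)\le2e^{-ck/\tau}$ for every initial law $F$ and every $k$.
\end{theorem}

We use the van den Berg--Kesten inequality \cite{BK} in the form of \cite[Theorem 6]{AGH}. Let $\mathcal A$ be a Borel event determined by finitely many independent real random variables. Then the probability that there are two disjoint sets of variables, the values in each of which already guarantee $\mathcal A$, is at most $\p[\mathcal A]^2$.

\begin{proof}
Let $s\le1/2$ and $m=\lceil s\tau\rceil$. Consider three consecutive blocks of length $m$. Call the triple \emph{forgetful} if its passage times from $I_0$ to $I_{3m}$ have the form $u_i+v_j$. In that case \eqref{eq:TG} reads $T_j=v_j+\max_i(T_i+u_i)$, so $X_{3m}$ does not depend on the initial state. We show that
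\begin{equation}\label{eq:forget}
\p[\text{the triple is forgetful}]\ge c_s.
\end{equation}
As $s$ is arbitrary, this gives the first claim. The second follows from submultiplicativity and the Banach fixed point theorem.

Call a block \emph{flat} if all its centred passage times lie in $[-\Lambda\sqrt L,\Lambda\sqrt L]$. By \eqref{eq:flat}, we can choose $\Lambda=\Lambda_s$ such that a block is flat with probability at least $1/2$. For a single block, put $q(x)=\p[M\ge x\sqrt L]$. By Lemma~\ref{lem:comp}, there is a constant $x_0>0$ with $q(x_0)\le1/4$.

Let $x_r=x_0+4\Lambda r$ and $q_r=\frac14\overline\Phi(2x_r+C_s)$, with $C_s$ as in Lemma~\ref{lem:tail}. Since $\log(1/q_r)$ grows only quadratically in $r$, we can fix $l=l_s\ge1$ with $q_l>2^{-2^l}$. As $M\ge M^\circ$, Lemma~\ref{lem:tail} gives $q(x_l)\ge q_l$ for large $L$. If $q(x_{r+1})\le2q(x_r)^2$ held for all $r<l$, we would have
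\[
2q(x_l)\le(2q(x_0))^{2^l}\le2^{-2^l},
\]
which is false. So there is an $r<l$ with $q(x_{r+1})>2q(x_r)^2$, and for this $r$,
\[
q(x_{r+1})-q(x_r)^2\ge\tfrac12q(x_{r+1})\ge\tfrac12q_l.
\]

Call a path from $I_m$ to $I_{2m}$ \emph{heavy} if its centred weight is at least $x_r\sqrt L$. By the van den Berg--Kesten inequality, two vertex-disjoint heavy paths exist with probability at most $q(x_r)^2$. The blocks are independent, so with probability at least $q_l/8$ the following three events all occur: the outer blocks are flat, the middle block has $M\ge x_{r+1}\sqrt L$, and any two heavy paths meet.

Suppose that they occur. Then every centred passage time from $I_0$ to $I_{3m}$ is at least $(x_{r+1}-2\Lambda)\sqrt L$. Hence the part of any optimal path between $I_m$ and $I_{2m}$ has centred weight at least $(x_{r+1}-4\Lambda)\sqrt L$, and is heavy. It follows that any two optimal paths meet. Exchanging their final parts at a common vertex gives
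\[
G(i,j)+G(i',j')\le G(i,j')+G(i',j),\qquad i,i'\in I_0,\quad j,j'\in I_{3m}.
\]
Interchanging $j$ and $j'$ shows that equality holds. Thus the triple is forgetful, which proves \eqref{eq:forget}.
\end{proof}

\subsection{Number of iterations}

The scale $\tau$ cannot be improved, even for the natural start in which the picker has not yet waited.

\begin{theorem}\label{th:lower}
Under the assumptions of Theorem~\ref{th:contr}, let $F_0$ be the point mass at $(a,\dots,a)$. There is a constant $C$, depending only on $\theta,\kappa$, such that for every $s\in(0,1)$ and all $L\ge L_s$,
\[
\delta(k)\ge d(\Omega^kF_0,F_\infty)\ge1-C\sqrt s\qquad\text{for all }k\le s\tau.
\]
\end{theorem}

\begin{proof}
The distance is non-increasing in $k$, so it suffices to take $k=m=\lfloor s\tau\rfloor$. Put $i_0=1-N$. The initial state is $T=0$ on $I_0$, so $T_j=G(i_0,j)$ for $j\in I_m$. We show that the spread is still large, using the fact that the number of long edges of a path is an integer.

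Let $\eta=\sqrt{L/s}$ and $v=(1-\frac1{2L})/N$. As $j$ runs through $I_m$, the number $v(j-i_0)$ moves in steps smaller than $1/3$ over an interval longer than $2/3$. Hence we can fix $j_1\in I_m$ such that, with $n=j_1-i_0$, the number $vn$ is at distance at least $1/3$ from the integers. Since $n\le2s\tau$, Lemma~\ref{lem:stat}(ii) gives
\[
n\,|\gamma(L\pm\eta)-\gamma(L)\mp v\eta|\le\frac{Cn}{N}\Big(\frac{\eta^2}{L^2}+\frac1L\Big)\le C\sqrt L.
\]
Let an optimal path from $i_0$ to $j_1$ have $\ell$ long edges. Replacing $b=L$ by $L\pm\eta$ changes its weight by $\pm\ell\eta$. So, for both signs,
\[
\tG(i_0,j_1)\le M_{L\pm\eta}\pm\eta(vn-\ell)+C\sqrt L.
\]
For one of the signs, the middle term is at most $-\eta/3$. Therefore
\[
R_m\ge\max_j\tG(i_0,j)-\tG(i_0,j_1)\ge\frac\eta3-\Big|\max_j\tG^\circ(i_0,j)\Big|-M_{L+\eta}^+-M_{L-\eta}^+-C\sqrt L.
\]
By \eqref{eq:line2}, Lemma~\ref{lem:comp} and Markov's inequality, $\p[R_m<\eta/6]\le C\sqrt s$.

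On the other hand, by \eqref{eq:TG}, the spread after a block of length $\lfloor\tau\rfloor$ is at most $2\max|\tG|$ for every initial state. By \eqref{eq:flat}, the spread under $F_\infty$ therefore has mean at most $C\sqrt L$. It is at least $\eta/6$ with probability at most $C\sqrt s$, and the claim follows.
\end{proof}

\begin{remark}
Together, the two theorems show that, for each fixed accuracy in $(0,1)$, the number of iterations needed is of order $\tau$. The convergence is gradual, that is, there is no cutoff. Indeed, for small fixed $s$, the worst-case distance after $s\tau$ iterations is larger than $1/2$, but is already bounded away from $1$.
\end{remark}

\subsection{Variance of the completion time}

\begin{theorem}\label{th:var}
Under the assumptions of Theorem~\ref{th:contr}, for large $L$, every deterministic initial state and every $k\ge9\tau$,
\[
c\,k\,(1-\rho)^{3/4}N^{-9/4}\le\Var(S_1+\dots+S_k)\le C\,k\,(1-\rho)^{3/4}N^{-9/4}.
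\]
\end{theorem}

\begin{proof}
Take $T_0=0$. The variance in question is $(1-\rho)^2L^{-2}\Var T_k$, so we must show that $\Var T_k$ is of order $kL/\tau$.

For the upper bound, cut $\omega_1,\dots,\omega_k$ into at most $2k/\tau$ blocks with lengths in $[\tau/2,\tau]$. Replacing one block by an independent copy changes $T_k$ by at most $\max|\tG|+\max|\tG'|$, where $G$ and $G'$ are the matrices of the two copies. The Efron--Stein inequality and \eqref{eq:flat} give $\Var T_k\le CkL/\tau$.

For the lower bound, use blocks of length $\lceil\tau/2\rceil$, and the terms of the proof of Theorem~\ref{th:contr} with $s=1/2$. Among $\omega_1,\dots,\omega_k$ there are at least $ck/\tau$ disjoint groups of nine consecutive blocks. Call a group \emph{good} if its first and last triples are forgetful and its fourth and sixth blocks are flat. This event does not involve the fifth block, and by \eqref{eq:forget} it has probability at least $c$.

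Condition on all weights except those in the fifth blocks of the good groups. The centred matrix of a good group has the form $u_i+\Psi+v'_j$, where
\[
\Psi=\max_{l,l'}\{v_l+\tG_{456}(l,l')+u'_{l'}\}.
\]
Here $u,v$ and $u',v'$ come from the two forgetful triples, and $G_{456}$ is the matrix of the three middle blocks. So $T_k$ is, conditionally, a constant plus a sum of independent variables $\Psi$, one for each good group. By flatness, $\Psi-\max v-\max u'$ is within $2\Lambda\sqrt L$ of the variable $M$ of the fifth block. We have $\p[M<x_0\sqrt L]\ge3/4$, while $\p[M\ge(x_0+4\Lambda+1)\sqrt L]\ge c$ by Lemma~\ref{lem:tail}. Hence each $\Psi$ has conditional variance at least $cL$. Taking expectations gives $\Var T_k\ge ckL/\tau$.
\end{proof}

\begin{remark}
At a fixed load $\rho<1$, the mean sojourn time is of order $1/N$. The variance per order, divided by the squared mean, is then of order $N^{-1/4}$. Over long periods, the output of a large system is therefore much more regular than that of a single carousel.
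\end{remark}

\begin{remark}
The three theorems give orders of magnitude, and we have not computed the constants. Theorem~\ref{th:lower} concerns the joint law of a round of sojourn times; the law of a single sojourn time may settle earlier. Random pick times of order $1/N$ are not covered by the theorems.
\end{remark}

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:stat}}\label{app:stat}

(i) Let $V_k=b-W_{k-1}-\dots-W_{k-N+1}$, so that $W_k=(V_k-\xi_k)^+$. Given $X_0$, the variable $W_1$ has law $e^{-p(V_1-x)}\nu(dx)$ on $[0,V_1]$. Hence the law of $(X_0,W_1)$ is proportional to
\[
e^{p(x_1+\dots+x_N)}\,\mathbf 1\{x_1+\dots+x_N\le b\}\,\nu^{\otimes N}(dx).
\]
This is symmetric in all $N$ coordinates, so $X_1$ has law $\pi_b$. The sequence $(W_k)$ and its reversal are stationary Markov sequences of order $N-1$ with the same law of $N$ consecutive terms. They therefore have the same law.

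(ii) Let $X$ have law $\pi_b$, let $K=K(X)$ be the number of its positive coordinates, and put $\mu=\E K$. The normalising constant of $\pi_b$ is
\[
Z(b)=\sum_{l=0}^{N-1}\binom{N-1}{l}\frac{(pb)^l}{l!},
\]
and $\p[K=l]$ is proportional to the $l$-th term. This is the Laguerre polynomial of degree $N-1$ at $-pb$, so all zeros of $Z$ are real and negative. Since $\E z^K=Z(bz)/Z(b)$, the variable $K$ is distributed as a sum of independent Bernoulli variables. In particular, $\Var K\le\mu$ and
\begin{equation}\label{eq:neg}
\E(K+1)^{-2}\le2\int_0^1(1-z)\,\E z^K\,dz\le2\int_0^1(1-z)e^{-\mu(1-z)}dz\le2\mu^{-2}.
\end{equation}
Summing the identity $l^2\p[K=l]=pb(N-l)\p[K=l-1]$ gives $\E K^2=pb(N-1-\mu)$. As $pN=L$ and $pb\le2\theta$, we obtain
\begin{equation}\label{eq:mu}
\mu=\sqrt{bL}+O(1).
\end{equation}

Let $J_k=\mathbf 1\{W_k>0\}$ and $\zeta_k=J_k-p\min\{\xi_k,V_k\}$. Integration over $\xi_k$ shows that the $\zeta_k$ are martingale differences with $\E\zeta_k^2=\E J_k=\mu/(N-1)$. Moreover,
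\begin{equation}\label{eq:cycle}
T_k-T_{k-N}=b-\min\{\xi_k,V_k\}=b+(\zeta_k-J_k)/p.
\end{equation}
Taking expectations gives $N\gamma(b)=b-\mu/(L-p)$, and the first claim follows from \eqref{eq:mu}. By \eqref{eq:TG}, $\gamma(b)=\lim_m m^{-1}\E\max_iG_b^\circ(i,m)$. A path from $I_0$ to $m$ has at most $m/N+1$ long edges, which gives the second claim.

(iii) Write $\|x\|=\max_j|x_1+\dots+x_j|$, and let $\bar u$ be the uniform probability vector of length $N-1$. If numbers $y_1,\dots,y_n$ with sum zero are put in uniformly random order, then
\[
\E\|y\|^4\le C\Big(\sum y_i^2\Big)^2.
\]
Indeed, the partial sums divided by $n-j$ form a martingale, to which Doob's inequality applies for $j\le n/2$. By Hoeffding's comparison with sampling with replacement, each partial sum has fourth moment at most $4(\sum y_i^2)^2$. The range $j\ge n/2$ follows by symmetry.

Given $K=l$, the positive coordinates of $X$ occupy a uniformly chosen set of $l$ positions. Their values, together with $b-\sum X_i$, are the $l+1$ spacings of $l$ uniform points in $[0,b]$. Each spacing has fourth moment at most $24b^4/(l+1)^4$. Applying the inequality above to the coordinates of $X$ minus their average, we get
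\begin{equation}\label{eq:cond}
\E\big[\|X-b\bar u\|^4\,\big|\,K=l\big]\le Cb^4(l+1)^{-2}.
\end{equation}
By (ii), $|b-(N-1)\gamma(b)|\le C$, so $R_0\le2\|X_0-b\bar u\|+C$. The claim follows from \eqref{eq:cond}, \eqref{eq:neg} and \eqref{eq:mu}.

(iv) Let $K'$ be the number of positive coordinates among the first $\lfloor N/2\rfloor$. As $L\to\infty$, we have $K/L\to1$ and $K'/L\to1/2$ in probability. Given $K$ and $K'$, the sum of these coordinates is $L$ times a Beta$(K',K+1-K')$ variable, so it is asymptotically normal with variance $L/4$. It therefore differs from any given number by at least $x\sqrt L$ with probability at least $\overline\Phi(2x)-o(1)$. Its distance from $\lfloor N/2\rfloor\gamma(L)$ is at most $R_0$. \qed

\section{Proof of Lemma~\ref{lem:fluct}}\label{app:fluct}

We first construct a martingale. Let $T$ be a non-decreasing solution of \eqref{eq:T}, for the moment with arbitrary weights. A \emph{terminal profile} on $I_k$ is a vector $(Q_j)_{j\in I_k}$, independent of $T$, whose successive decrements have law $\pi_b$ and which satisfies $\E Q_j=-\gamma(b)j$. Define
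\[
H_k=\E_Q\max_{j\in I_k}(T_j+Q_j),
\]
where the expectation is over $Q$ only. Adding the same centred random variable to all $Q_j$ does not change $H_k$, so $H_k$ does not depend on the choice of the terminal profile. Jensen's inequality and Lemma~\ref{lem:stat}(iii) give
\begin{equation}\label{eq:H}
0\le H_k-\max_{I_k}\tT\le C\sqrt L.
\end{equation}
Let $Y_k=\max_{k-N<j<k}(T_j-T_{k-N}+Q_j-Q_k)$. By \eqref{eq:T}, and since $Q_k\le Q_{k-1}$,
\[
\max_{j\in I_k}(T_j+Q_j)=T_{k-N}+Q_k+\max\{Y_k,\omega_k\}.
\]
Now put $Q_{k-N}=\max\{Q_{k-N+1},Q_k+b-\xi\}$, where $\xi$ is a new exponential variable with rate $p$. By Lemma~\ref{lem:stat}(i), $(Q_j)_{j\in I_{k-1}}$ is a terminal profile on $I_{k-1}$. Since $T_{k-N}\le T_{k-N+1}$,
\[
\max_{j\in I_{k-1}}(T_j+Q_j)=T_{k-N}+Q_k+\max\{Y_k,b-\xi\}.
\]
Subtracting, we find
\begin{equation}\label{eq:dH}
H_k-H_{k-1}=\E_Q(\omega_k-Y_k)^+-\E_{Q,\xi}(b-\xi-Y_k)^+ .
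\end{equation}

From now on, $T$ is the stationary solution. By \eqref{eq:dH}, $H$ is a martingale with stationary increments. Let $\sigma^2$ be their variance. By \eqref{eq:H}, $D\le|H_m-H_0|+R_0+R_m+C\sqrt L$. So it suffices to prove that
\begin{equation}\label{eq:sigma}
\sigma^2\le\frac{C}{N\sqrt L}.
\end{equation}

Write $H_k-\tT_k=f(X_k)$, and let $\hat x$ be the vector $x$ in reverse order. For arbitrary $m$, put
\[
\Sigma_m=\tT_m-\tT_{1-N}+f(X_m)+f(\hat X_0),\qquad \phi(x)=f(x)+f(\hat x)+\sum_i(x_i-\gamma(b)).
\]
For $0\le k\le m$, the martingale property and its time reversal give
\[
\E[\tT_m-\tT_k+f(X_m)\mid X_k]=f(X_k),\qquad \E[\tT_{k-N+1}-\tT_{1-N}+f(\hat X_0)\mid X_k]=f(\hat X_k).
\]
Hence $\E[\Sigma_m\mid X_k]=\phi(X_k)$.

Fix $N$, $L$ and $b$, and let $m\to\infty$. The variables $\Sigma_m$, $H_m-H_0$ and $\tT_m-\tT_0$ differ by bounded amounts. Summing \eqref{eq:cycle} and multiplying by $p$ therefore shows that
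\[
L\Sigma_m=\sum_{k=1}^m\zeta_k-\frac1{N-1}\sum_{k=1}^mK(X_k)+\text{a deterministic term}+\text{a bounded term}.
\]
Take the covariance with $\Sigma_m$, use the Cauchy--Schwarz inequality for the first sum, and divide by $m$. In the limit,
\begin{equation}\label{eq:cov}
L\sigma^2\le\sigma\sqrt{\frac{\mu}{N-1}}-\frac{\Cov(\phi(X),K)}{N-1}.
\end{equation}

It remains to bound the covariance. The function $f$ is an expected maximum of affine functions of the partial sums. So $\phi$ is convex, and $|\phi(x)-\phi(y)|\le C\|x-y\|$. Let $g(l)=\E[\phi(X)\mid K=l]$. For $l\le N-2$, take $X$ with the conditional law given $K=l$. Take also an independent Beta$(1,l+1)$ variable $\beta$, and the unit vector $\mathbf e$ of a uniformly chosen zero coordinate of $X$. By the description in Appendix~\ref{app:stat}, the vector $X'=(1-\beta)X+\beta b\,\mathbf e$ has the conditional law given $K=l+1$. Further,
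\[
\E[X'\mid X]=X+\frac{bu-X}{l+2},
\]
where $u$ is the uniform probability vector on the zero coordinates of $X$. We have $\|u-\bar u\|\le l/(N-1)$. Jensen's inequality and \eqref{eq:cond} now give
\[
g(l)-g(l+1)\le d_l,\qquad\text{where } d_l=CL\big((l+1)^{-3/2}+N^{-1}\big).
\]
So $g+h$ is non-decreasing, where $h(l)=\sum_{i<l}d_i$, and thus $\Cov(g(K)+h(K),K)\ge0$. Write $K$ as a sum of independent Bernoulli variables $K_i$. Since $d_{l-1}\le3d_l$,
\[
-\Cov(\phi(X),K)\le\Cov(h(K),K)=\sum_i\Var(K_i)\,\E d_{K-K_i}\le3\mu\,\E d_K.
\]
By \eqref{eq:neg} and \eqref{eq:mu}, the right-hand side is at most $C(\sqrt L+L^2/N)\le C\sqrt L$. Substituting into \eqref{eq:cov} gives $L\sigma^2\le C\sigma\sqrt{L/N}+C\sqrt L/N$, which implies \eqref{eq:sigma}. \qed

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

We start with a property of paths. Let $\Gamma$ and $\Gamma'$ end in $I_m$ and have $\ell$ and $\ell'$ long edges. Suppose either that they start in $I_0$ and are vertex-disjoint, or that they start at the same vertex and have no other vertex in common. Then
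\begin{equation}\label{eq:planar}
|\ell-\ell'|\le1.
\end{equation}
To see this, note that the first vertex of $\Gamma'$ and the heads of its long edges are $\ell'+1$ points at mutual distance at least $N$. In the first case, each of them lies before the start of $\Gamma$, after its end, or strictly between the endpoints of one of its long edges. These are $\ell+2$ intervals of at most $N-1$ integers each, so $\ell'+1\le\ell+2$. In the second case we omit the first point and the first interval. By symmetry, \eqref{eq:planar} follows.

Let $U=\max_{i,j,j'}\{\tG^\circ(i,j)-\tG^\circ(i,j')\}$. We show that $\E U^2\le C_sL$. By reflection, the same bound then holds for differences in the first argument. As $|M^\circ|\le D$ by \eqref{eq:line}, the lemma follows.

Let $x_s\le x\le\sqrt L/2$, where $x_s$ is a large constant, and put $\eta=x\sqrt L$. Consider the stationary solutions with parameters $L+\eta$, $L$ and $L-\eta$, driven by the same $\xi_k$. In this appendix, superscripts $+$ and $-$ mark the quantities that belong to the first and the last of these. Write $w_b(\Gamma)$ for the weight of a path with parameter $b$.

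Fix $j'\in I_m$. Let $\Gamma^\pm$ be a path that attains $T^\pm_{j'}$ in \eqref{eq:TG}, with starting point $i^\pm$ and with $\ell^\pm$ long edges. By \eqref{eq:line},
\[
\pm\eta\ell^\pm=w_{L\pm\eta}(\Gamma^\pm)-w_L(\Gamma^\pm)\ge\big(\gamma(L\pm\eta)-\gamma(L)\big)(j'-i^\pm)-D^\pm-D.
\]
By Lemma~\ref{lem:stat}(ii), replacing $j'-i^\pm$ by $m$ costs at most $\eta$, and
\[
N\big(\gamma(L+\eta)+\gamma(L-\eta)-2\gamma(L)\big)\ge\frac{\eta^2}{4L^2}-\frac CL=\frac{x^2/4-C}{L}.
\]
Adding the inequalities for the two signs, we get
\[
\eta(\ell^+-\ell^-)\ge s(x^2/4-C)\sqrt L-2\eta-(D^++D^-+2D).
\]
Let $\mathcal E$ be the event that $D^++D^-+2D\le sx^2\sqrt L/8$. By Lemma~\ref{lem:fluct}, $\p[\mathcal E^c]\le C_sx^{-4}$. If $x_s$ is large enough, then on $\mathcal E$ we have $\ell^+-\ell^-\ge3$ for every $j'$.

Assume that $\mathcal E$ occurs, and let $\Gamma$ be an optimal path for $G^\circ(i,j)$. By \eqref{eq:planar}, it cannot be disjoint from both $\Gamma^+$ and $\Gamma^-$. Say that it meets $\Gamma^+$; the other case is identical. Let $z$ be the last common vertex, and let $\Gamma_z$ and $\Gamma_z^+$ be the parts of the two paths from $z$ onwards. By \eqref{eq:planar} again,
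\begin{align*}
G^\circ(i,j)-G^\circ(i,j')&\le w_L(\Gamma_z)-w_L(\Gamma^+_z)\le w_{L+\eta}(\Gamma_z)-w_{L+\eta}(\Gamma^+_z)+\eta\\
&\le(T_j^+-T_z^+)-(T_{j'}^+-T_z^+)+\eta.
\end{align*}
Changing the centring from $\gamma(L)$ to $\gamma(L\pm\eta)$ costs at most another $\eta$. So on $\mathcal E$ we have $U\le\max\{R_m^+,R_m^-\}+2\eta$. By Lemma~\ref{lem:stat}(iii),
\begin{equation}\label{eq:U}
\p[U>3x\sqrt L]\le C_sx^{-4}.
\end{equation}

Finally, for $j<j'$ in $I_m$, a path to $j'$ can be turned into a path to $j$ by giving up at most one long edge. So both $G^\circ(i,j')-G^\circ(i,j)$ and $\gamma(L)(j'-j)$ lie in $[0,L]$, and $U\le L$. Hence \eqref{eq:U} also holds for $x>\sqrt L/2$. Integrating it gives $\E U^2\le C_sL$. \qed

\section{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

Let $\Delta=16(\kappa+1)p$ and $b'=b+\Delta$. For large $L$ we have $\Delta\le2$ and $b'\le2L$. Since $p\le\theta/L$, Lemma~\ref{lem:stat}(ii) gives
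\begin{equation}\label{eq:shift}
0\le\big(\gamma(b')-\gamma(b)\big)(\tau+N)\le2\Delta L^{3/2}\le C\sqrt L.
\end{equation}
Let $T$ solve \eqref{eq:T} with the carousel weights $b-\varepsilon_k$, from any deterministic initial state. Define $H_k$ and $Y_k$ as in Appendix~\ref{app:fluct}, but with parameter $b'$. We show that $H$ is a supermartingale.

The first step is to prove that, for any non-decreasing $T$, the function
\[
\chi(x)=e^{x/2}\,\p_Q[Y_k\le b'-x]
\]
is non-increasing on $[0,\infty)$. It vanishes for $x>b'$. We have $Y_k=\max_{1\le i\le N-1}(t_i+z_1+\dots+z_i)$, where $t_i=T_{k-i}-T_{k-N}\ge0$ and $z$ has law $\pi_{b'}$. For $0\le y\le b'$, conditioning $\pi_{b'}$ on $\sum z_i\le y$ gives $\pi_y$. Therefore
\[
\p_Q[Y_k\le y]=\frac{Z(y)}{Z(b')}\;\pi_y[\,r_i\ge t_i\text{ for all }i\,],\qquad\text{where } r_i=y-z_1-\dots-z_i.
\]
Let $Z_n(r)=\nu^{\otimes n}\{x_1+\dots+x_n\le r\}$, with $Z_0=1$. Under $\pi_y$, the sequence $(r_i)$ is a Markov chain started at $r_0=y$, and its transition probabilities do not depend on $y$:
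\[
\p[r_i\le u\mid r_{i-1}=r]=\frac{p\int_0^uZ_{N-1-i}(v)\,dv}{Z_{N-i}(r)}\qquad\text{for }0\le u<r,
\]
and the probability is $1$ for $u\ge r$. This is non-increasing in $r$. So the chain is stochastically monotone, and $\pi_y[r_i\ge t_i\text{ for all }i]$ is non-decreasing in $y$. Also, $Z$ has only negative real zeros, so it is log-concave on $[0,\infty)$. For $y\le b'$, \eqref{eq:mu} then gives
\[
\frac{Z'(y)}{Z(y)}\ge\frac{Z'(b')}{Z(b')}=\frac{\sqrt{b'L}+O(1)}{b'}\ge\frac12.
\]
Thus $e^{-y/2}Z(y)$ is non-decreasing on $[0,b']$ as well, and $\chi$ is non-increasing.

By \eqref{eq:dH} and \eqref{eq:eps}, the conditional mean of $H_k-H_{k-1}$ given the past is
\[
\int_0^\infty\big(\p[\varepsilon_k<x-\Delta]-\p[\xi<x]\big)e^{-x/2}\chi(x)\,dx\le p\int_0^\infty\psi(x)e^{-x/2}\chi(x)\,dx,
\]
where $\psi(x)=(\kappa+1)px^2-\min\{x,\Delta\}$. The function $\psi$ changes sign once, from negative to positive, at some $x^*>0$. As $\chi$ is non-increasing, the last integral is at most
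\[
\chi(x^*)\int_0^\infty\psi(x)e^{-x/2}dx=\chi(x^*)\big(\Delta-4(1-e^{-\Delta/2})\big)\le0.
\]
So $H$ is a supermartingale. Since $\chi\le1$, we also have $H_k-H_{k-1}\le\E_Q(b'-Y_k)^+\le2$.

Next, let $n=\lfloor\tau\rfloor$, and let $i^*$ maximise $T_i-\gamma(b')i$ on $I_0$. By \eqref{eq:H}, \eqref{eq:TG}, \eqref{eq:shift} and the inequality $G_b\ge G_b^\circ$,
\[
H_n-H_0\ge\max_{j\in I_n}\tG_b^\circ(i^*,j)-C\sqrt L.
\]
Hence $\E(H_0-H_n)^+\le C_1\sqrt L$ by \eqref{eq:line2}, where $C_1$ does not depend on the initial state. The process $(H_0-H_k)^+$ is a submartingale. So for every stopping time $t\le n$,
\[
\E(H_t-H_0)^+\le\E(H_0-H_t)^+\le C_1\sqrt L.
\]
From every initial state, therefore, $H$ rises by $2C_1\sqrt L$ within $n$ steps with probability at most $1/2$. Its upward jumps are at most $2$, so the strong Markov property gives
\[
\p\Big[\max_{k\le n}(H_k-H_0)\ge l\,(2C_1\sqrt L+2)\Big]\le2^{-l},\qquad l=1,2,\dots
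\]

Finally, start from $T_i=\gamma(b')i$ for $i\in I_0$. By \eqref{eq:H}, $H_0\le C\sqrt L$. By \eqref{eq:H}, \eqref{eq:TG} and \eqref{eq:shift}, $M_b\le H_m+C\sqrt L$. The tail bound above now gives $\E(M_b^+)^2\le CL$. \qed

\end{document}
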